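\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Solving a Game of Search and Pursuit\\ by Exchanging the Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steve Alpern and Viciano Lee have studied a game in which a predator with limited time must first find a prey and then catch it. Their main result solves the case where location $i$ takes time $i$ to inspect, the capture probabilities decrease in $i$, and the total time $k$ equals the odd number $n$ of locations. We give a proof that computes only the hider's guarantee. The searcher's guarantee follows by exchanging the two players' choices. The original proof is already short, so the saving is modest, but the new one covers $k=n$ and $k=n+1$ for every $n$ without any cases. We also treat their other two games with a single identity. Their formula for two types of locations turns out to need an extra hypothesis.
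\end{abstract}

\section{Introduction}

A predator that has found its prey may still fail to catch it. Gal and Casas (2014) put both stages of the hunt into one zero-sum game. A hider picks one of $n$ locations and a searcher inspects some of them. If the hider is found at location $i$, he is caught with a known probability $p_i$. In the version studied by Alpern and Lee (2018), inspecting location $i$ takes time $t_i$ and the searcher has total time $k$. Their main result, Proposition 4 of that paper, gives the value and optimal strategies when $t_i=i$, the $p_i$ decrease, and $k=n$ is odd.

The first part of this note reproves that result. The two optimal strategies use the same probabilities, and the original proof checks them separately. We use the coincidence to do away with the second check. Once the search sets are suitably indexed by locations, the relevant rows of the payoff matrix dominate the corresponding columns, so the calculation for the hider serves for the searcher too. The proof uses no earlier lemma and no minimax theorem. For strictly decreasing $p_i$, the uniqueness of the hider's strategy comes from the same comparison.

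The size of the improvement should be stated plainly. The original proof takes two paragraphs. Ours replaces one of its two payoff calculations, and its discussion of the hider's best reply, by a comparison of two matrix entries. The strategies are those of Alpern and Lee, and so are the two facts about the game on which both proofs rest.

The second part, which the main proof does not need, concerns their game with two types of locations and their learning game with two locations and two rounds. Both reduce to one bilinear identity.

\section{Literature Review}

Gal and Casas (2014) solved the game with equal search times, and Gal, Alpern and Casas (2015) allowed play to continue after an escape. Hellerstein, Lidbetter and Pirutinsky (2019) considered arbitrary search times and gave a fully polynomial time approximation scheme for the optimal strategies. Bahamondes and Dahan (2023) solved a related game with several hidden items.

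The closest work is Alpern and Lee (2018), which contains the only earlier proof of their result that we know. Our references to it follow the arXiv version. Alpern, Gal, Lee and Casas (2019) treat the learning game in dynamic form. We have not consulted that paper and claim no priority for the formula in Section 4.

Two textbook ideas are borrowed. The first is that, when a payoff matrix equals its transpose, an equalizing strategy for one player is optimal for both. Our exchange argument is a one-sided form of this. The second is the solution of a $2\times2$ diagonal game, which appears below as identity (\ref{diag}).

\section{Single Period Game}

In the game $G(n,t,p,k)$ the hider chooses $i\in N=\{1,\dots,n\}$. The searcher chooses a \emph{feasible} set $A\subseteq N$, meaning one with $\sum_{i\in A}t_i\le k$. The searcher maximizes, and the hider minimizes, the probability of capture
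\[
P(A,i)=\begin{cases}p_i&\text{if } i\in A,\\ 0&\text{otherwise,}\end{cases}
\]
where $0<p_i\le1$. We also write $P$ for the expected payoff of mixed strategies.

\subsection{An example}

Take $k=n=5$, $t_i=i$ and $p=(.5,.4,.3,.2,.1)$, an example from Alpern and Lee. Let row $i$ be the search of locations $i$ and $5-i$, even though this lists some searches twice.
\[
\begin{array}{c|ccccc}
 &1&2&3&4&5\\ \hline
\{1,4\}&.5&0&0&.2&0\\
\{2,3\}&0&.4&.3&0&0\\
\{3,2\}&0&.4&.3&0&0\\
\{4,1\}&.5&0&0&.2&0\\
\{5\}&0&0&0&0&.1
\end{array}
\]
Mixing columns $3,4,5$ with weights $2/11,\,3/11,\,6/11$ gives $3/55$ in every row. Each of rows $3,4,5$ is, entry by entry, at least the column with the same number. So the same mixture of these rows gives at least $3/55$ in every column.

\subsection{The game with $t_i=i$, $p_i$ decreasing, $k=n$ or $n+1$}

Call a location $j$ \emph{long} if $j\ge k/2$, and let $L$ be the set of long locations. Define
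\[
V=\Big(\sum_{j\in L}1/p_j\Big)^{-1},\qquad B_i=\{i,k-i\}\setminus\{0\}\quad(i\in N).
\]
For $k\in\{n,n+1\}$ we have $0\le k-i\le n$, so each $B_i$ is a feasible subset of $N$. Proposition 4 of Alpern and Lee is the case $k=n=2m+1$ of the following, where $L=\{m+1,\dots,n\}$.

\begin{proposition}\label{main}
Suppose that $t_i=i$, $p_1\ge\dots\ge p_n>0$ and $k\in\{n,n+1\}$. Then in $G(n,t,p,k)$:
\begin{enumerate}
\item the search strategy $\bar x$ that chooses $B_j$ with probability $V/p_j$, for $j\in L$, is optimal;
\item the hiding strategy $\bar h$ that chooses $j$ with probability $V/p_j$, for $j\in L$, is optimal;
\item the value is $V$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the definition of $\bar h$ we have $P(A,\bar h)=V\,|A\cap L|$. A feasible set contains at most one long location, as two take more than time $k$. Each $B_i$ contains one, namely $\max(i,k-i)$.

Now exchange the players' choices. For $i\in N$ and $j\in L$,
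\begin{equation}\label{swap}
P(B_i,j)\le P(B_j,i).
\end{equation}
Indeed the left side is $0$ unless $j\in B_i$. In that case $i\in B_j$ and $i\le j$, and (\ref{swap}) reads $p_j\le p_i$. Averaging (\ref{swap}) with weights $V/p_j$ gives the last step of
\[
P(A,\bar h)\ \le\ V\ =\ P(B_i,\bar h)\ \le\ P(\bar x,i).
\]
This holds for every feasible $A$ and every $i\in N$, which proves all three claims.
\end{proof}

Neither of the two facts used here can be dropped. If a feasible set contained two long locations, it would earn at least $2V$ against $\bar h$. If $p_i<p_{k-i}$ for some $i\notin L$, hiding at $i$ would hold $\bar x$ below $V$.

We next recover Corollary 5 of Alpern and Lee. Among the games they consider, the condition $k\ge3$ excludes only $k=n=1$, where the searcher's optimal strategy is plainly unique.

\begin{corollary}
If in addition the $p_i$ are strictly decreasing, then $\bar h$ is the only optimal hiding strategy. If also $k\ge3$, the searcher has more than one optimal strategy.
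\end{corollary}

\begin{proof}
For $i\notin L$, inequality (\ref{swap}) is strict at $j=k-i$, so $P(\bar x,i)>V$. An optimal $h$ therefore vanishes outside $L$. On $L$ we have $p_jh_j=P(\{j\},h)\le V$. Thus $h\le\bar h$ in every coordinate, and so $h=\bar h$.

If $k\ge3$ then $1\notin L$. Let the searcher follow $\bar x$, but carry out a planned inspection of location $1$ only with probability $V/P(\bar x,1)<1$. His payoff becomes $V$ there and is unchanged elsewhere.
\end{proof}

\subsection{Illustrative examples}

Let $p=(.5,.4,.3,.2,.1)$ again. For $n=5$, both $k=5$ and $k=6$ give $L=\{3,4,5\}$ and $V=3/55$. This explains why the first two rows of Table 1 in Alpern and Lee agree.

Deleting the last location and taking $k=n=4$ gives $L=\{2,3,4\}$ and $V=6/65$. So the games $k=n=2m$ and $k=n=2m+1$ need not have the same value, contrary to the remark following their Proposition 4.

\subsection{Game with two types of locations}

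The rest of the note uses one identity, which is checked by expanding. If $\alpha+\beta>0$ and $\bar y=\beta/(\alpha+\beta)$, then
\begin{equation}\label{diag}
\alpha yz+\beta(1-y)(1-z)=\alpha\bar y+(\alpha+\beta)(y-\bar y)(z-\bar y).
\end{equation}

Let there be $a$ locations of type 1, with search time $1$ and capture probability $p>0$, and $b$ of type 2, with search time $\tau$ and capture probability $q>0$. Assume that $\tau$ and $k$ are positive integers with $k\le\min(a,b\tau)$, and put $r=\lfloor k/\tau\rfloor$.

A \emph{symmetric} hider chooses type 1 with some probability $y$. A \emph{symmetric} searcher draws $j\in\{0,\dots,r\}$ from some distribution and inspects $j$ locations of type 2 and $k-\tau j$ of type 1. Both choose uniformly within each type. Every symmetric strategy has a symmetric best reply, since against it all locations of a type are alike and spare time can be spent on type 1. So it suffices to compare symmetric strategies.

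\begin{proposition}
Under these assumptions, let
\[
\bar y=\frac{aq}{aq+bp\tau},\qquad \hat\jmath=\frac{pbk}{aq+bp\tau}.
\]
\begin{enumerate}
\item If $\hat\jmath\le r$, the value is $pqk/(aq+bp\tau)$. A symmetric search is optimal exactly when $E[j]=\hat\jmath$. The choice $y=\bar y$ is optimal, and it is the only optimal $y$ when $\hat\jmath<r$.
\item If $\hat\jmath>r$, the value is $qr/b$, and $y=0$ and $j=r$ are optimal.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z=1-\tau E[j]/k$, which ranges over $[z_0,1]$ with $z_0=1-\tau r/k$. The payoff is (\ref{diag}) with $\alpha=pk/a$ and $\beta=qk/(b\tau)$, and $z=\bar y$ means $E[j]=\hat\jmath$.

In case 1 we have $z_0\le\bar y$, so each player can force the payoff $\alpha\bar y$ by choosing $\bar y$. Any other choice fails to guarantee it if the opponent can move to both sides of $\bar y$. The hider always can, and the searcher can when $\hat\jmath<r$.

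In case 2 we have $z_0>\bar y$. The payoff increases in $y$ at $z=z_0$ and decreases in $z$ at $y=0$. Hence $(y,z)=(0,z_0)$ is a saddle point, with payoff $qr/b$.
\end{proof}

Proposition 7 of Alpern and Lee gives the first formula without the condition $\hat\jmath\le r$. The condition is needed: for $a=k=3$, $b=\tau=2$, $p=1$ and $q=1/2$, that formula gives $3/11$, but the value is $1/4$.

\section{Game Where Capture Probabilities are Learned}

Now there are two locations, with unobserved escape probabilities $X_1$ and $X_2$. These are drawn once, independently, from a known distribution on $[0,1]$ with mean $\mu$ and variance $\sigma^2>0$. Alpern and Lee take two equally likely values. There are at most two rounds, with one inspection in each. The second round is played only if the hider is found and escapes in the first.

\subsection{Normal form of the two-period game}

As in their normal form, each player picks a first location uniformly and decides whether to stay or move after an escape. Let the hider stay with probability $y$ and the searcher with probability $z$.

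The players meet in the first round with probability $1/2$, say at location 1. Given this, capture is immediate with probability $1-\mu$. The probability of an escape followed by a capture is
\begin{align*}
\beta&=E[X_1(1-X_2)]=\mu(1-\mu)&&\text{if both move,}\\
\alpha&=E[X_1(1-X_1)]=\beta-\sigma^2&&\text{if both stay,}
\end{align*}
and $0$ otherwise. This gives their Proposition 8 for any such distribution.

\begin{proposition}
In this game it is optimal for each player to stay with probability
\[
\bar y=\frac{\mu(1-\mu)}{2\mu(1-\mu)-\sigma^2}>\frac12 ,
\]
and the value is $(1-\mu+\alpha\bar y)/2$. No other staying probability is optimal for either player, unless the distribution is concentrated on $\{0,1\}$.
\end{proposition}

\begin{proof}
Twice the payoff is $1-\mu$ plus the expression (\ref{diag}), with $0\le\alpha<\beta$. So $\bar y>1/2$, and either player forces the stated value by choosing $\bar y$. Outside the exceptional case we have $\alpha>0$, so $\bar y<1$, and the opponent can exploit any other choice.
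\end{proof}

\subsection{An example}

For equally likely escape probabilities $1/3$ and $2/3$ we have $\mu=1/2$ and $\sigma^2=1/36$. Hence $\bar y=9/17$ and the value is $21/68$, as Alpern and Lee found.

\section{Summary}

For $t_i=i$, decreasing $p_i$ and $k\in\{n,n+1\}$, every set $B_i$ is a best reply to $\bar h$, and exchanging the players' choices can only help the searcher. These two observations solve the game, and they explain why both players use the same probabilities. The argument stops at $k=n+2$, where the partner $k-1$ of location $1$ is no longer a location. We make no claim about larger $k$.

\end{document}
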